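# Undecidability and Inapproximability of Injective Agreement for Tagged Protocols with Finitely Many Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Injective agreement requires that a protocol accept a value no more often than that value was authorized. We show that it is undecidable, for an unbounded number of sessions, in a class of tagged challenge-response protocols in which non-injective agreement is decidable in polynomial time. Within this class we locate the boundary. The problem is in polynomial time when the verifier has one acceptance rule, PSPACE-complete when each rule examines at most two signatures, and undecidable for two rules that examine three signatures and one signature. Using the theorem that refutes the Aldous–Lyons conjecture, we also show that, with no bound on the rules, no algorithm approximates the worst-case number of acceptances per authorization within a constant factor. Its finiteness, however, can be decided. For any protocol with public channels and without else branches or nested replications, given with a complete set of $k$ shapes, a simple test shows either that this number is at most $k$ or that it is infinite.

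## 1 Introduction

Authentication is usually specified by correspondences between events [22, 28]. A participant $A$ executes $e'(x)$ when she authorizes $x$, and a participant $B$ executes $e(x)$ when he accepts $x$. *Non-injective agreement* says that whatever is accepted was authorized. *Injective agreement* says that distinct acceptances have distinct authorizations, so that one payment order cannot be cashed twice. When $x$ contains a nonce of the accepting session, the second property follows from the first. Injectivity is a separate requirement for data that recur, such as identities, commands and amounts.

With an unbounded number of sessions, even secrecy is undecidable [15]. Much work has therefore looked for classes of well-behaved protocols. One approach puts a distinct tag on each cryptographic operation [5]. Another shows that each acceptance is explained by one of finitely many small executions, called *shapes* [13]. The shapes decide non-injective agreement. For injectivity, verifiers add a sufficient condition that excludes the reuse of an authorization [3, 12, 17]. One might hope that a better condition would be exact, at least for tagged protocols whose shapes are known.

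We show that no decidable condition is exact. Our protocols have one signing key and one signature format. $A$ signs a tuple, and $B$ accepts when he is shown signatures that satisfy one of finitely many *rules*. A rule consists of equality tests only. Call the largest number of signatures in a rule the *width*. For these protocols, non-injective agreement is decidable in polynomial time, while injective agreement behaves as follows.

| Rules | Width | Injective agreement | |
|---|---|---|---|
| one | any | polynomial time | Corollary 1 |
| any number | at most two | PSPACE-complete | Theorem 3 |
| two | three | undecidable | Theorem 2 |

In the last case, each acceptance depends on at most three sessions of $A$. Yet no computable function of the protocol bounds the number of sessions in a smallest attack.

We then ask whether one can at least estimate the damage. The *replay ratio* $\rho$ is the supremum of the number of acceptances of a value per authorization of that value. Injective agreement means $\rho\le1$.

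- Given a complete set of $k$ shapes, either $\rho\le k$ or $\rho=\infty$, and one can decide which (Theorem 1). This holds for arbitrary constructors and destructors, for protocols with public channels and without else branches or nested replications. It extends to non-nested injective correspondences.
- For every $m\ge2$, it is undecidable whether $\rho=1$ or $\rho=m$, for challenge-response protocols promised to be in one of these cases (Theorem 4). Here the number of rules and the width are not bounded.

Theorem 2 relies only on Gurevich's theorem on finite semigroups [19]. Theorem 4 relies on the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [6, 7]. We state both where they are used.

**Comparison with the Criterion of ProVerif.** Blanchet [3, Section 7.2] proves injectivity by examining pairs of Horn clauses that conclude the accepting event. For a clause paired with itself, his condition asks that the identifier of the accepting session occur in the environment of the authorizing event. For two different clauses, it asks that they cannot use one authorization for two sessions. The test of Theorem 1 is a transitive version of the first condition, stated on executions, and it characterizes the finiteness of $\rho$. Theorem 2 shows that no decidable replacement for the second condition makes the criterion complete.

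**Related Work.** Decidable classes with unboundedly many sessions and nonces are known for forms of secrecy [16, 23, 25], for reachability and trace equivalence [9, 10], and for downward-closed invariants [14]. Dynamic tags bound the sessions needed for secrecy and non-injective authentication [1]. The authors of [1] leave open whether static tags suffice. We show that they do not for injective agreement; we do not address the non-injective question. To our knowledge, no earlier undecidability result separates injective from non-injective agreement.

Shapes are due to Doghmi, Guttman and Thayer [13], and Cremers [11] computes similar characterizations. Their use for non-injective goals is developed in [20, 26]. The closest precursor of Theorem 1, besides [3], is the loop criterion of Cremers, Mauw and de Vink [12]. It applies to synchronising protocols, in which every acceptance follows the intended message flow.

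Our rules are conjunctive queries. For a single query, one can decide whether the output can be larger than the input [18]. We obtain undecidability for a union of two. The undecidability results for bag containment [21, 27] compare numbers of homomorphisms, whereas we count distinct answers to a unary query. Encoding semigroups by keys and inclusion dependencies is an idea of Mitchell [24] and of Chandra and Vardi [8], and cardinality constraints have been used to force functionality in logic [2]. In our reduction, a single surplus acceptance forces the key, the inclusions and a disequality together.

**Outline.** Section 2 presents the calculus and the challenge-response protocols. Section 3 defines correspondences and shapes. Section 4 translates challenge-response protocols into a question on finite tables. Section 5 decides finiteness of the replay ratio, Section 6 treats injective agreement, and Section 7 treats approximation. Section 8 concludes. The longer proofs are in the appendices.

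## 2 The Process Calculus

### 2.1 Syntax

We use a fragment of the calculus of [3]. Terms are built from names and variables by constructors. Each destructor $g$ is defined by finitely many rewrite rules without names. *Roles* are generated by

$$R::=0\ \big|\ (R\mid R')\ \big|\ (\nu b)R\ \big|\ c(y).R\ \big|\ \overline c\langle M\rangle.R\ \big|\ \mathit{let}\ y=g(M_1,\dots,M_n)\ \mathit{in}\ R\ \big|\ \mathtt{event}(M).R$$

where $c$ is a free name. The conditional $\mathit{if}\ M=N\ \mathit{then}\ R$ is an application of the destructor $\mathit{equal}(y,y)\to y$. A *protocol* is a closed process

$$P=(\nu k_1)\dots(\nu k_p)(!R_1\mid\dots\mid\ !R_r).$$

All free names are public. Bound names and variables are pairwise distinct.

### 2.2 Executions

A *session* $\lambda$ is a copy of a role. We write $b[\lambda]$ for the name created by $(\nu b)$ in $\lambda$. The adversary has infinitely many names of its own.

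An *action* is an occurrence in a role of an input, an output, a destructor application or an event. A *step* is a triple $(\lambda,o,N)$, where $o$ is an action of the role of $\lambda$. The closed term $N$ is the *value* of the step: the message received or sent, the result of the destructor, or the argument of the event.

**Definition 1.** An *execution* is a finite sequence of steps such that:

- **E1.** Each pair $(\lambda,o)$ occurs at most once, and only after $(\lambda,o')$ for all actions $o'$ above $o$.
- **E2.** If $o$ is not an input, its value is obtained by evaluating the expression at $o$. Variables take their values from the earlier steps of $\lambda$, and a name $b$ bound in the role stands for $b[\lambda]$.
- **E3.** The value of an input is *deducible*: it can be computed by public constructors and destructors from earlier outputs, free names and adversary names.

This is the usual Dolev–Yao presentation of the traces of $P$ in parallel with an arbitrary adversary. It involves no abstraction.

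### 2.3 Challenge-Response Protocols

These protocols use only tuples and their projections, a constant $\mathit{ct}$, the equality test, and signatures:

$$\mathit{checksignature}(\mathit{sign}(y,z),\mathit{pk}(z))\to y,\qquad \mathit{getmessage}(\mathit{sign}(y,z))\to y.$$

$A$ signs tuples $(\mathit{ct},a,x,z_1,\dots,z_d)$, where $a$ is her nonce and $x$ is the value she authorizes. We call the positions after the tag *columns*. The first two are named $\mathsf{id}$ and $\mathsf{dat}$. Each column has one of three *sorts*: *signer*, *data* or *challenge*. In the intended run it holds, respectively, $a$, $x$, or the nonce $n$ of $B$. The column $\mathsf{id}$ has sort signer and $\mathsf{dat}$ has sort data.

**Definition 2.** A *rule* consists of row variables $t_1,\dots,t_l$, with $l\ge1$, and a set of equations between cells of the same sort. The *cells* are $x$ (of sort data), $n$ (of sort challenge), and $t_i.g$ for each column $g$ (of the sort of $g$). A *policy* $\Pi$ consists of the sorted columns and a non-empty finite list of rules. Its *width* is the largest $l$ among its rules.

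A policy with $k$ rules defines the following protocol:

$$\begin{aligned}
P_A&=(\nu a)\,\overline c\langle a\rangle.\,c(x).\,c(z_1)\dots c(z_d).\,\mathtt{event}(e'(x)).\,\overline c\langle \mathit{sign}((\mathit{ct},a,x,z_1,\dots,z_d),\mathit{sk})\rangle\\
P_B&=(\nu n)\,\overline c\langle n\rangle.\,c(x).\,(\nu\mathit{ok})\big(C_1\mid\dots\mid C_k\mid c(y).\,\mathit{if}\ y=\mathit{ok}\ \mathit{then}\ \mathtt{event}(e(x))\big)\\
P_\Pi&=(\nu \mathit{sk})\big(!\,\overline c\langle \mathit{pk}(\mathit{sk})\rangle\mid\ !P_A\mid\ !P_B\big)
\end{aligned}$$

For each row variable of rule $j$, the process $C_j$ inputs a message, verifies it under $\mathit{pk}(\mathit{sk})$, checks the tag, and extracts the columns. It then tests the equations of the rule and outputs $\mathit{ok}$. The name $\mathit{ok}$ implements a disjunction without else branches, and a session of $B$ accepts at most once. Sorts restrict only the policy: the adversary may put any term in any column.

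**Remark 1.** These protocols are tagged in the sense of [3, Section 8.1]. Channels are public, the only signature carries a tag that is always checked, there is no else branch, and the key is atomic.

That definition also asks for a run without adversary that executes each program point exactly once. As in the example of [3, Section 8.1], we add a relay for this purpose. It reads $\mathit{pk}(\mathit{sk})$, $a$ and $n$, and sends a free name $x_0$ to $B$. It fills each column for $A$ with $a$, $x_0$ or $n$, according to its sort. It forwards the resulting signature to every input of every $C_j$, reads the $k$ outputs of $\mathit{ok}$, and returns one. All tests succeed, because equations respect sorts. The relay sends only deducible terms, so deleting its steps from an execution leaves an execution. We ignore it from now on.

**Example 1.** Our running example has two further columns $z$ and $y$, of sort challenge, and two rules:

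1. $t.\mathsf{dat}=x,\quad t.z=n$.
2. $t.\mathsf{dat}=t'.\mathsf{dat}=x,\quad t.y=n,\quad t'.y=t'.z$.

The first rule is the ordinary challenge-response check.

## 3 Definition of Correspondences and Shapes

### 3.1 Injective Correspondences

We consider correspondences

$$q\ =\ \mathrm{event}(M)\rightsquigarrow\bigvee_j\bigwedge_l\ [\mathrm{inj}]_{jl}\ \mathrm{event}(M_{jl})$$

whose terms contain only free names. A *position* $(j,l)$ is *injective* when it carries the marker inj. A *premise step* is an event step whose value $N$ is an instance of $M$. A *justification* of this step in an execution consists of an index $j$, a substitution $\sigma$ with $\sigma M=N$, and, for each $l$, an event step with value $\sigma M_{jl}$. We say that this last step is *used at position* $(j,l)$.

**Definition 3.** $P$ *satisfies $q$ with multiplicity $m$* when, in every execution, the premise steps can be given justifications so that each step is used at most $m$ times at each injective position.

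Multiplicity 1 is satisfaction in the sense of [3, Section 3.2]. *Injective agreement* is $\mathrm{event}(e(x))\rightsquigarrow\mathrm{inj}\ \mathrm{event}(e'(x))$ with multiplicity 1. *Non-injective agreement* omits the marker.

**Definition 4.** Let $\#_{\mathcal T}N$ be the number of event steps with value $N$ in $\mathcal T$. The *replay ratio* of $P$ is

$$\rho(P)=\sup_{\mathcal T,X}\frac{\#_{\mathcal T}\,e(X)}{\#_{\mathcal T}\,e'(X)},$$

over all executions $\mathcal T$ and closed terms $X$, with $0/0=0$ and $i/0=\infty$ for $i>0$.

Thus the agreement holds with multiplicity $m$ exactly when $\rho(P)\le m$.

### 3.2 Shapes

Consider a map $h$ that sends sessions to sessions of the same role, and adversary names to closed terms. It extends to terms by $h(b[\lambda])=b[h\lambda]$, fixing all other names and commuting with constructors. It is a *homomorphism* from an execution $\mathcal S$ to an execution $\mathcal T$ when $(h\lambda,o,hN)$ is a step of $\mathcal T$ for every step $(\lambda,o,N)$ of $\mathcal S$. A homomorphism maps a justification of $\tau$ to a justification of $h\tau$.

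**Definition 5.** A *shape* is a pair $(\mathcal S,\tau)$ of an execution and one of its premise steps. A set of shapes is *complete* when, for every premise step $\tau'$ of every execution $\mathcal T$, it contains a shape $(\mathcal S,\tau)$ with a homomorphism $h:\mathcal S\to\mathcal T$ such that $h\tau=\tau'$.

This adapts the notion of [13]. We need neither minimality nor preservation of the order of steps. A correspondence without injective positions holds if and only if the distinguished step of each shape in a complete set has a justification.

## 4 From Processes to Tables

An execution of $P_\Pi$ is summarized by the tuples that $A$ has signed.

**Definition 6.** A *row* maps columns to values, taken from an infinite set. A *table* $D$ is a finite set of rows with pairwise distinct $\mathsf{id}$. We write $D_X$ for the set of its rows with $\mathsf{dat}=X$.

A *match* of a rule in $D$ assigns rows of $D$, not necessarily distinct, to the row variables, and values to $x$ and $n$, so that the equations hold. The set $\mathrm{acc}(D,X)$ of *accepted values* consists of the values $N$ that are not the $\mathsf{id}$ of a row of $D$ and for which some rule has a match with $x=X$ and $n=N$. The pair $(D,X)$ is an *attack* when $|\mathrm{acc}(D,X)|>|D_X|$.

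**Lemma 1.** *We have $\rho(P_\Pi)=\sup_{D,X}|\mathrm{acc}(D,X)|/|D_X|$. In particular, $P_\Pi$ satisfies injective agreement if and only if $\Pi$ has no attack.*

Intuitively, signatures cannot be forged, so every acceptance comes from a match. Conversely, the adversary can collect all the nonces first and then have any table signed.

**Lemma 2.** *If $\Pi$ has $k$ rules and width $\ell$, then a complete set of $k$ shapes of $P_\Pi$ for the premise $e(x)$ can be computed in polynomial time. Each shape has one session of $B$ and at most $\ell$ sessions of $A$. Hence non-injective agreement for $P_\Pi$ is decidable in polynomial time.*

Both lemmas are proved in Appendix A.

**Example 2.** The policy of Example 1 has no attack with $|D_X|\le1$, since the second rule then forces $y=z$. Two rows with $\mathsf{dat}=X$ and $(z,y)=(1,2)$, $(3,3)$ form an attack: the values 1, 2 and 3 are accepted.

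## 5 Bounded Replays

In an execution, write $\mu\to\lambda$ when the value of some step of $\mu$ contains a name $b[\lambda]$. Say that $\mu$ *reaches* $\lambda$ when $\mu\to^*\lambda$, by a possibly empty path. A justification of a step of $\lambda$ is *anchored* when every step used at an injective position belongs to a session that reaches $\lambda$.

**Theorem 1.** *Let $P$ be a protocol as in Section 2.1, $q$ a correspondence as in Section 3.1, and $(\mathcal S_1,\tau_1),\dots,(\mathcal S_k,\tau_k)$ a complete set of shapes.*

1. *If every $\tau_i$ has an anchored justification in $\mathcal S_i$, then $P$ satisfies $q$ with multiplicity $k$.*
2. *Otherwise, $P$ does not satisfy $q$ with any finite multiplicity.*

*Given the shapes, one can decide which case holds.*

The proof is in Appendix B. A session executes each action once, so it determines the sessions whose nonces it has seen. An anchored authorization therefore determines its acceptance, once the shape is fixed. Without an anchor, the adversary can copy the accepting session while sharing an authorization among all the copies.

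**Corollary 1.** *Given a complete set consisting of one shape, satisfaction of $q$ is decidable. For policies with one rule, injective agreement is decidable in polynomial time.*

**Proof.** For $k=1$, the first case of Theorem 1 gives multiplicity 1. For a policy, Lemma 2 provides the shape. A justification is then a single step, and anchoring is reachability in a graph. ∎

**Example 3.** Both shapes of Example 1 are anchored, because the signer of $t$ has authorized $x$ and has received $n$. So $\rho\le2$. Take $i$ rows whose $2i$ entries in columns $z,y$ are all different, and one more row with a new value in both columns. They give $2i+1$ acceptances for $i+1$ authorizations, so $\rho=2$.

## 6 Injective Agreement

### 6.1 The Effect of One Surplus Acceptance

A rule sees only a few rows and cannot test disequalities. Nevertheless, the requirement that acceptances outnumber authorizations can constrain every row of a large table.

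Call a policy *rooted* when it has challenge columns $z$ and $\mathsf{root}$, and a set $G$ of columns containing $\mathsf{root}$, such that:

- every rule contains $t_i.\mathsf{dat}=x$ and $t_i.g=t_1.g$, for all $i$ and all $g\in G$;
- every rule is designated either *ordinary*, in which case it contains $t_1.z=n$, or *spare*, in which case it contains $t_1.\mathsf{root}=n$.

**Lemma 3.** *If a rooted policy has an attack, then there is a table $K$ whose rows agree on $G$, with common root value $*$, such that:*

- **T1.** *The column $z$ is injective on $K$ and never takes the value $*$.*
- **T2.** *Every row of $K$ is the first row of a match in $K$ of an ordinary rule.*
- **T3.** *Some spare rule has a match in $K$, with $n=*$.*

**Proof.** Let $(D,X)$ be an attack. Partition $D_X$ according to the values of the columns in $G$. Each match with $x=X$ lies within one class, so some class $K$ has $|\mathrm{acc}(K,X)|>|K|$. Let $*$ be its root value. Then

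$$\mathrm{acc}(K,X)\subseteq\{t.z\mid t\in K\}\cup\{*\}.$$

The right-hand side has at most $|K|+1$ elements. Hence it has exactly that many, which gives T1, and all of them are accepted. A spare rule can accept only $*$, so each $t.z$ is accepted by an ordinary rule. By T1 the first row of that match is $t$, which gives T2. By T1 again, no ordinary rule accepts $*$, which gives T3. ∎

### 6.2 Undecidability

Gurevich [19] proved that the following problem is undecidable. Given non-empty words $u_1,v_1,\dots,u_r,v_r,u,v$ over a finite alphabet, is there a morphism $\varphi$ into a finite semigroup with $\varphi(u_i)=\varphi(v_i)$ for all $i$ and $\varphi(u)\ne\varphi(v)$?

An *automaton* is a finite set $V$ with a total map $q\mapsto q\cdot s$ for each letter $s$. It is *separating* when $q\cdot u_i=q\cdot v_i$ for all $q$ and $i$, and $p\cdot u\neq p\cdot v$ for some state $p$.

**Lemma 4.** *The existence of a separating automaton is undecidable over the alphabet $\{\alpha,\beta\}$.*

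**Proof.** Over an arbitrary alphabet $\{g_1,\dots,g_\kappa\}$, this is Gurevich's problem. An automaton gives its semigroup of transformations, and a semigroup with an identity adjoined acts on itself.

Now encode $g_i$ by $\beta\alpha^i\beta$. A separating automaton for the encoded words is one for the original words, when $g_i$ acts as its code. Conversely, given $V$, take $V\times\{0,\dots,\kappa\}$ with

$$(q,j)\cdot\alpha=(q,(j+1)\bmod(\kappa+1)),\qquad (q,j)\cdot\beta=(q\cdot g_j,0),$$

where $q\cdot g_0=q$. The code of a non-empty word $w$ maps $(q,j)$ to $(q\cdot g_jw,0)$. So the encoded equations hold at all states, and $(p,0)$ separates the codes of $u$ and $v$. ∎

**Theorem 2 (Main theorem).** *It is undecidable whether $P_\Pi$ satisfies injective agreement, even when $\Pi$ consists of one rule with three row variables and one rule with a single row variable.*

**Proof.** Take an instance of Lemma 4, and let $L$ be the greatest length of its words. The policy has the challenge columns $\mathsf{root}$, and $z_w$ and $y_w$ for all $w\in\{\alpha,\beta\}^*$ with $|w|\le L$. It is rooted, with $z=z_\epsilon$ and $G=\{\mathsf{root}\}$. Besides requiring that all rows have $\mathsf{dat}=x$ and the same root, the rules contain the following equations.

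- The ordinary rule has rows $t,t_\alpha,t_\beta$. It contains $t.z_\epsilon=n$, and $t.z_{u_i}=t.z_{v_i}$ for all $i$. For $s\in\{\alpha,\beta\}$ and $|w|<L$, it also contains
$$t_s.z_w=t.z_{sw},\qquad t_s.y_w=t.y_{sw}.$$
- The spare rule has one row $t$. It contains
$$t.\mathsf{root}=n,\qquad t.y_u=n,\qquad t.y_v=t.z_\epsilon.$$

By Lemma 1, it suffices to show that $\Pi$ has an attack if and only if a separating automaton exists.

Suppose that $V$ is separating at $p$. Take a value $*\notin V$. Define $f(p\cdot u)=*$, and $f(q)=p$ for every other state $q$. For each $q\in V$, form a row $t^q$ with a new $\mathsf{id}$ and with

$$\mathsf{dat}=X,\qquad \mathsf{root}=*,\qquad z_w=q\cdot w,\qquad y_w=f(q\cdot w).$$

The ordinary rule accepts each $q\in V$, using $t^q,t^{q\cdot\alpha},t^{q\cdot\beta}$. The spare rule accepts $*$, using $t^p$, because $t^p.y_u=*$ and $t^p.y_v=p=t^p.z_\epsilon$. So $|V|$ rows give $|V|+1$ accepted values.

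Conversely, suppose that there is an attack, and take $K$ from Lemma 3. By T2, choose for each $t\in K$ a match $(t,t_\alpha,t_\beta)$ of the ordinary rule, and put $t\cdot s=t_s$. This makes $K$ an automaton. Induction on $|w|$ gives

$$t.z_w=(t\cdot w).z_\epsilon,\qquad t.y_w=(t\cdot w).y_\epsilon\qquad(t\in K,\ |w|\le L).$$

Hence $t\cdot u_i$ and $t\cdot v_i$ have the same $z_\epsilon$, and they are equal by T1. By T3, some row $p$ satisfies $(p\cdot u).y_\epsilon=*$ and $(p\cdot v).y_\epsilon=p.z_\epsilon$. These two values differ by T1. So $p\cdot u\ne p\cdot v$, and $K$ is separating. ∎

**Corollary 2.** *Injective agreement is undecidable for tagged protocols that are given with a complete set of two shapes, of at most four sessions each, and that satisfy $\rho\le2$. For these protocols, no computable function bounds the number of sessions needed to violate it.*

**Proof.** Apply Remark 1 and Lemma 2 to the policies just constructed. Both shapes are anchored, since the signer of the first row has authorized $x$ and received $n$. So $\rho\le2$ by Theorem 1. By the proof of Lemma 1, a violation with $b$ sessions gives an attack with at most $b$ rows. Up to renaming there are finitely many such tables, so a computable bound would contradict Theorem 2. ∎

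**Remark 2.** These two rules never mention $\mathsf{id}$, and they require $\mathsf{dat}=x$ of every row. The proof therefore remains valid when the nonce $a$ and the data $x$ are deleted from the protocol. Then $A$ merely signs the tuple she is sent, and the events have no arguments.

In database terms, it is undecidable whether $|Q_1(R)\cup Q_2(R)|\le|R|$ for all finite relations $R$, where $Q_1$ and $Q_2$ are unary conjunctive queries without constants, with three atoms and one atom. The arity of $R$ is part of the input.

### 6.3 Rules with Two Signatures

Corollary 1 shows that Theorem 2 needs two rules. It also needs width three.

**Theorem 3.** *For policies of width at most two, injective agreement is PSPACE-complete.*

The proof is in Appendix C. View rows as vertices and accepted values as edges. A minimal attack has one more edge than it has vertices, and no vertex of degree one. So it consists of paths attached to at most two vertices. These paths may be long, but they can be guessed while only six rows are kept in memory. Hardness is a second application of Lemma 3.

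## 7 Approximation of the Replay Ratio

The attacks built for Theorem 2 gain a single acceptance from a very large number of sessions. This leaves room for an algorithm that distinguishes secure protocols from grossly insecure ones. No such algorithm exists.

**Theorem 4.** *There is an algorithm that, given an integer $m\ge2$ and a Turing machine $\mathcal M$, returns a policy $\Pi$ such that $\rho(P_\Pi)=m$ if $\mathcal M$ halts, and $\rho(P_\Pi)=1$ otherwise.*

We use the following known result. A *test* consists of a finite set $S$, a finite set $\Omega$ of words over $\Sigma=S\cup S^{-1}$, and a family $\mathcal A$ of subsets of $\Omega$. A *finite action* is an action of the free group on $S$ on a non-empty finite set $V$. A point $v$ *passes* when $\{w\in\Omega\mid v\cdot w=v\}\in\mathcal A$.

**Proposition 1 ([6, 7]).** *From a Turing machine $\mathcal M$ one can compute a test and a rational $\delta\in(0,1)$ such that:*

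- *if $\mathcal M$ halts, then for every $\varepsilon>0$ some finite action has at least $(1-\varepsilon)|V|$ passing points;*
- *if $\mathcal M$ does not halt, then every finite action has at most $(1-\delta)|V|$ passing points.*

This is the composition of [7, Theorem 1.1] with Main Theorem II of [6, Section 7]. A subgroup test in [6] is a distribution on finitely many challenges, each of the above form. We take their conjunction over the support of the distribution. This cannot increase the fraction of passing points, and it preserves a supremum equal to 1.

The proof of Theorem 4, in Appendix D, represents each point by a session of $A$. That session yields $m$ acceptances when a large neighborhood of the point passes the test. The main obstacle is that a test involves disequalities, which rules cannot check. To claim that $y\ne x$, the adversary must have $A$ authorize $y$ together with the current challenge. A true claim adds nothing to the count of $e'(x)$. A false claim is itself an authorization of $x$, and it pays for the one acceptance it serves.

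**Corollary 3.** *No algorithm approximates $\rho(P_\Pi)$ within a constant factor, even under the promise that it is finite. For every $m\ge2$ and every sound proof system whose theorems are recursively enumerable, some $P_\Pi$ satisfies injective agreement although the system cannot prove $\rho(P_\Pi)<m$.*

**Proof.** An estimate in $[\rho/C,C\rho]$ would decide halting, by Theorem 4 with $m>C^2$. If the second claim failed, the machines that do not halt would be recursively enumerable. ∎

## 8 Conclusion

A finite complete set of shapes decides non-injective agreement, and it decides whether the replay ratio is finite. It does not allow one to decide injective agreement or to approximate the ratio, even for tagged protocols that use only signatures. The incompleteness of automatic injectivity checks therefore cannot be removed by refining the abstraction or by improving termination.

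The protocols in our reductions are artificial, and their events carry data that need not be fresh. We have not treated nested correspondences. We also do not know whether the ratio remains inapproximable at width three.

# Appendices

## A Correctness of the Tables

We first bound what the Dolev–Yao adversary [4] can deduce.

**Lemma 5.** *In an execution of $P_\Pi$, every deducible term of the form $\mathit{sign}(N,\mathit{sk})$ or $\mathit{ok}[\lambda]$ has already been output.*

**Proof.** Let $\mathcal K$ be the closure under constructors of the free names, the adversary names and the outputs so far. We show by induction on the execution that $\mathcal K$ is closed under destructors, and hence is the set of deducible terms.

An output is $\mathit{pk}(\mathit{sk})$, a name other than $\mathit{sk}$, or a signature made by $A$. The payload of such a signature consists of $\mathit{ct}$, a nonce already output, and earlier inputs, so it lies in $\mathcal K$. Thus the components of every tuple in $\mathcal K$ and the payload of every signature in $\mathcal K$ lie in $\mathcal K$, which proves closure.

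Finally, $\mathit{sk}\notin\mathcal K$, so no term of either form in the statement is obtained by applying a constructor to elements of $\mathcal K$. ∎

**Proof of Lemma 1.** Given an execution $\mathcal T$, let $D$ be the set of rows whose signatures $A$ has output. Their identifiers are nonces of distinct sessions, so $D$ is a table. Moreover $|D_X|\le\#_{\mathcal T}\,e'(X)$.

Suppose that a session $\lambda$ executes $e(X)$. By Lemma 5, $\mathit{ok}[\lambda]$ was output, so some $C_j$ has terminated in $\lambda$. By Lemma 5 again, the signatures it received were output by $A$. They form a match in $D$ with $x=X$ and $n=n[\lambda]$. The names $n[\lambda]$ are pairwise distinct and are not identifiers. Hence $\#_{\mathcal T}\,e(X)\le|\mathrm{acc}(D,X)|$.

Conversely, take $D$, $X$, a finite set $E\subseteq\mathrm{acc}(D,X)$, and a match for each element of $E$. We build an execution, called their *realization*. Take a session $\lambda_t$ of $A$ for each row $t$, and a session $\lambda_N$ of $B$ for each $N\in E$. Rename the values injectively: $t.\mathsf{id}$ becomes $a[\lambda_t]$, each $N\in E$ becomes $n[\lambda_N]$, and the other values become adversary names.

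First, all these sessions output their nonces, after which all the values are deducible. Next, each $\lambda_t$ receives the entries of $t$ and signs them. Finally, each $\lambda_N$ receives $X$ and the signatures of its match, outputs $\mathit{ok}[\lambda_N]$, receives it back, and accepts. This execution has $|E|$ events $e(X)$ and $|D_X|$ events $e'(X)$. ∎

**Proof of Lemma 2.** Fix rule $j$. Let $\approx$ be the least equivalence on its cells that contains its equations and such that $t.\mathsf{id}\approx t'.\mathsf{id}$ implies $t.g\approx t'.g$ for all columns $g$. It is computable in polynomial time.

Taking the classes as values turns the row variables into a table $D_j$, with a canonical match of the rule. Since $\approx$ respects sorts, the class $[n]$ is not an identifier. Let $\mathcal S_j$ be the realization of $D_j$, $[x]$ and $\{[n]\}$ with this match, and let $\tau_j$ be its accepting step.

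Consider an accepting step of a session $\lambda$ in any execution $\mathcal T$. As above, it gives a match of some rule $j$ in the table of $\mathcal T$. This match is constant on the classes of $\approx$, because rows with the same identifier are equal. Define $h$ as follows. It maps the session of $B$ in $\mathcal S_j$ to $\lambda$. It maps each session of $A$ to the session that signed the corresponding row in $\mathcal T$. It maps each adversary name to the value of its class.

Then $h$ sends the name that represents any cell to the value of that cell in the match. The signing sessions have terminated in $\mathcal T$, and $\lambda$ has executed $C_j$ and its accepting branch. The values of all these steps are fixed expressions in the cells, $\mathit{ok}[\lambda]$ and $\mathit{sk}$. So $h$ is a homomorphism, and it maps $\tau_j$ to the given step.

Non-injective agreement holds if and only if each rule has a row variable $t$ with $t.\mathsf{dat}\approx x$. ∎

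## B Proof of Theorem 1

*Case 1.* Fix an anchored justification of each $\tau_i$. Let $\mathcal T$ be an execution. For each premise step $\tau$, choose an index $i$ and a homomorphism $h:\mathcal S_i\to\mathcal T$ with $h\tau_i=\tau$. Justify $\tau$ by the image of the fixed justification of $\tau_i$.

Suppose that $\tau$ and $\tau'$ have the same index $i$, with homomorphisms $h$ and $h'$, and use the same step at an injective position. Let $\mu_0$ be the session of the step used at this position in $\mathcal S_i$, so that $h\mu_0=h'\mu_0$. Take a path $\mu_0\to\dots\to\mu_p$ in $\mathcal S_i$ to the session of $\tau_i$.

Assume $h\mu_r=h'\mu_r$ with $r<p$. Let $(\mu_r,o,N)$ be a step whose value contains a name $b[\mu_{r+1}]$. Its two images have the same session and action, so $hN=h'N$ by E1. Comparing these terms at the place of that name gives $h\mu_{r+1}=h'\mu_{r+1}$.

By induction $h\mu_p=h'\mu_p$, so $\tau=\tau'$ by E1. Each step is therefore used at a given injective position at most once for each $i$, hence at most $k$ times.

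*Case 2.* Let $(\mathcal S,\tau)$ be a shape without an anchored justification. Call a session of $\mathcal S$ *copied* when it reaches the session of $\tau$, and *shared* otherwise. The values of the steps of a shared session contain no name of a copied session.

For $i=1,\dots,p$, let $\theta_i$ rename the copied sessions injectively to new sessions, with disjoint ranges for different $i$. Each $\theta_i$ fixes the steps of shared sessions. Build $\mathcal T_p$ by going through $\mathcal S$ in order. Keep each step of a shared session, and replace each other step by its $p$ images.

Condition E1 clearly holds in $\mathcal T_p$. Condition E2 holds because rewrite rules contain no names. For E3, an input $N$ of $\mathcal S$ is deducible from the earlier outputs. So $\theta_iN$ is deducible from their images under $\theta_i$, all of which occur earlier in $\mathcal T_p$. This includes the inputs of shared sessions, for which $N=\theta_1N$. Thus $\mathcal T_p$ is an execution, and mapping each copy to its original is a homomorphism $f:\mathcal T_p\to\mathcal S$.

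The $p$ copies of $\tau$ are premise steps. Any justification of one of them is mapped by $f$ to a justification of $\tau$, which is not anchored. So it uses a step of a shared session at some injective position. Multiplicity $m$ would thus give $p\le m\,J\,|\mathcal S|$, where $J$ is the number of injective positions. This fails for large $p$.

Finally, there are finitely many ways to choose the steps of a justification in a shape. Each is checked by matching and graph reachability, so the case is decidable. ∎

## C Proof of Theorem 3

### C.1 Upper Bound

We give a nondeterministic procedure that looks for an attack. It stores a value $X$, at most six rows, a mark on some of the stored values, and a counter in $\{-3,\dots,1\}$. Initially there are no rows or marks, and the counter is 0. A *new* value is one never used before. There are three moves.

- *Load* a row whose entries are stored or new values and whose $\mathsf{id}$ is unmarked. Mark this $\mathsf{id}$. Decrement the counter if the row has $\mathsf{dat}=X$.
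- *Accept* an unmarked value $N$, stored or new, for which some rule has a match in the stored rows with $x=X$ and $n=N$. Mark $N$ and increment the counter.
- *Drop* a row.

Values other than $X$ that occur in no stored row are forgotten. The procedure succeeds when the counter reaches 1. Only the equalities among stored values matter, so it runs in polynomial space. By Savitch's theorem, it remains to show that it can succeed exactly when an attack exists.

Suppose that it succeeds, and let $D$ be the set of all loaded rows. Forgotten values never return, so no value is marked twice. Hence $D$ is a table, and the values accepted during the run are distinct elements of $\mathrm{acc}(D,X)$. The counter shows that there are $|D_X|+1$ of them.

Conversely, let $(D,X)$ be an attack. Fix a match for each accepted value $N$, and let $U(N)$ be the set of its rows that lie in $D_X$. For a set $E$ of accepted values, let $U(E)=\bigcup_{N\in E}U(N)$. Choose a finite $E$, minimal under inclusion, with $|E|>|U(E)|$. Let $\deg t$ be the number of $N\in E$ with $t\in U(N)$.

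By minimality, $|E|=|U(E)|+1$. Also $\deg t\ge2$ for every $t\in U(E)$, since otherwise we could remove the only value that uses $t$. Counting incidences gives

$$\sum_{t\in U(E)}(\deg t-2)+\sum_{N\in E}(2-|U(N)|)=2|E|-2|U(E)|=2,$$

and all the summands are non-negative.

Call a row used by the matches of $E$ *special* when it lies outside $D_X$, has degree at least three, or is the only element of some $U(N)$. By the equation, at most two special rows lie in $D_X$. At most two lie outside it, since the match of $N$ uses at most $2-|U(N)|$ such rows.

View each $N\in E$ with $|U(N)|=2$ as an edge of a multigraph on $U(E)$. A non-special row has exactly two edges and occurs in no other match. A cycle of non-special rows would be a connected component, and removing its edges from $E$ would contradict minimality. So the non-special rows form disjoint paths, each attached at both ends to special rows.

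Now load the special rows, and accept the elements of $E$ whose matches use only these. Then follow each path in turn: load the next row, accept the edge leading to it, and drop the preceding row unless it is special. At the end of the path, accept the last edge and drop the last row. At most six rows are stored at any time. The counter is at least $-2$ after the special rows are loaded. Along a path it falls at most one below its starting value, and it ends one above. Its final value is $|E|-|U(E)|=1$.

The procedure can follow this schedule up to renaming of the stored values. When a value of $D$ returns after being forgotten, it uses a new value instead. This preserves all equalities and disequalities among $X$ and the entries of the stored rows. No move is blocked by a mark, because the schedule uses each value of $D$ at most once as the identifier of a loaded row or as an accepted value. So the procedure succeeds.

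### C.2 Lower Bound

Take a deterministic machine that decides a PSPACE-complete language in polynomial space, and an input. Encode configurations by bit strings of polynomial length. Use a first bit that is 1 exactly in accepting configurations, one bit for each pair of a state and a head position, and one bit for each pair of a tape cell and a symbol.

The moves of the machine are then given by polynomially many triples $(I,f,g)$, with $f,g\in\{0,1\}^I$. Such a triple applies to a string that agrees with $f$ on $I$, and replaces these bits by $g$. Let $w_0$ encode the initial configuration.

The policy has challenge columns $z,c_0,c_1$, and $b_i$ for each bit $i$. It is rooted, with $\mathsf{root}=c_0$ and $G=\{c_0,c_1\}$. In addition to the equations on $\mathsf{dat}$ and $G$, its rules are as follows.

- For each $(I,f,g)$, an ordinary rule with rows $t,t'$. It contains $t.z=n$; the equations $t.b_i=t.c_{f(i)}$ and $t'.b_i=t.c_{g(i)}$ for $i\in I$; and $t'.b_i=t.b_i$ for $i\notin I$.
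- An ordinary rule with one row: $t.z=n$ and $t.b_1=t.c_1$.
- A spare rule with one row: $t.c_0=n$, $t.c_1=t.z$, and $t.b_i=t.c_{w_0(i)}$ for all $i$.

Suppose that the run $w_0,\dots,w_p$ is accepting. For each $j\le p$, take a row with a new $\mathsf{id}$, $\mathsf{dat}=X$, $z=j$, $c_0=*$, $c_1=0$, and $b_i=c_{w_j(i)}$. These $p+1$ rows make the $p+2$ values $0,\dots,p,*$ accepted.

Conversely, suppose that there is an attack, and take $K$ from Lemma 3. By T3, the common value of $c_1$ occurs in column $z$, so it differs from that of $c_0$ by T1. A row therefore encodes at most one bit string. By T3, some row encodes $w_0$. If a row encodes a configuration that is not accepting, then by T2 this configuration has a successor, which is encoded by a row of $K$. The machine is deterministic and halts, so it accepts.

Since PSPACE is closed under complement, injective agreement is PSPACE-hard. ∎

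## D Proof of Theorem 4

Take the test $(S,\Omega,\mathcal A)$ and the number $\delta$ from Proposition 1. Choose $L\ge2$ greater than the length of every word of $\Omega$. Choose $r\ge1$ with $(1-\delta)^r\le1/m$, and put $p=2|\Omega|+1$. Let $W$ be the set of words over $\Sigma$ of length at most $rL$.

### D.1 Partial Graphs

The adversary need not supply a group action, so we first extend the test to arbitrary pointer structures. A *graph* is a finite set $V$ with partial maps $v\mapsto v\cdot s$, for $s\in\Sigma$, and bits $\beta_1,\dots,\beta_p:V\to\{0,1\}$. A point $v$ is *good* when $v\cdot w$ is defined for all $|w|\le L$ and:

- **G1.** $v\cdot wss^{-1}=v\cdot w$ for all $s\in\Sigma$ and $|w|\le L-2$.
- **G2.** There is $H\in\mathcal A$ such that $v\cdot w=v$ for all $w\in H$ and, for each $w\in\Omega\setminus H$, some $i$ has $\beta_i(v)=1$ and $\beta_i(v\cdot w)=0$.

A point $v$ is *very good* when $v\cdot w$ is defined and good for all $|w|\le(r-1)L$.

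**Lemma 6.** *If $\mathcal M$ does not halt, every graph has at most $|V|/m$ very good points.*

**Proof.** We may assume that $V$ is non-empty. For $s\in S$, put $\pi_s(u)=u\cdot s$ whenever $u\cdot ss^{-1}=u$. This partial map is injective. Extend it to a permutation of $V$, and put $\pi_{s^{-1}}=\pi_s^{-1}$. This defines a finite action.

For every $s\in\Sigma$, the equation $u\cdot ss^{-1}=u$ implies $\pi_s(u)=u\cdot s$. This is the definition when $s\in S$. When $s^{-1}\in S$, the point $u'=u\cdot s$ satisfies $u'\cdot s^{-1}s=u'$, so $\pi_{s^{-1}}(u')=u'\cdot s^{-1}=u$, as required.

By G1, the words of $\Omega$ therefore move a good point in the action as they do in the graph. By G2, such a point passes. So every graph has at most $(1-\delta)|V|$ good points.

Let $V_0=V$, and let $V_{j+1}$ be the set of good points of the graph induced on $V_j$. Then $|V_r|\le(1-\delta)^r|V|\le|V|/m$.

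We claim that $v\in V_j$ whenever $v\cdot w$ is defined and good in $V$ for all $|w|\le(j-1)L$. This is clear for $j=1$. Suppose that $v$ satisfies the hypothesis for $j+1$. Then each $v\cdot w$ with $|w|\le L$ satisfies it for $j$, and so lies in $V_j$. Whether $v$ is good depends only on these points, so $v\in V_{j+1}$. The case $j=r$ of the claim proves the lemma. ∎

**Lemma 7.** *If $\mathcal M$ halts, there are non-empty graphs with total maps in which the fraction of very good points is arbitrarily close to 1.*

**Proof.** Take a finite action with at least $(1-\varepsilon)|V|$ passing points. Join $v$ to $v\cdot w$ whenever $w\in\Omega$ and the two points differ. Each point has at most $2|\Omega|$ neighbors, so there is a proper coloring with $p$ colors. Let $\beta_i(v)=1$ exactly when $v$ has color $i$. Then every passing point is good. Each word acts as a permutation, so at most $|W|\,\varepsilon\,|V|$ points fail to be very good. ∎

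### D.2 The Policy

A point $v$ is very good if and only if $v\cdot w$ is defined for all $w\in W$ and a fixed positive Boolean combination of literals

$$v\cdot w=v\cdot w',\qquad\beta_i(v\cdot w)=1,\qquad\beta_i(v\cdot w)=0\qquad(w,w'\in W)$$

holds. Compute a disjunctive normal form of this combination, and let $\Gamma$ be its set of conjunctions.

Besides $\mathsf{id}$ and $\mathsf{dat}$, the policy has signer columns $\mathsf{next}_s$ for $s\in\Sigma$, data columns $\mathsf{mode},\mathsf{bit}_1,\dots,\mathsf{bit}_p$, and challenge columns $\mathsf{slot}_1,\dots,\mathsf{slot}_m$. A *certificate* for a data cell $y$ is a new row variable $u$ with the equations

$$u.\mathsf{dat}=y,\qquad u.\mathsf{mode}=x,\qquad u.\mathsf{slot}_1=n.$$

The *basic rule* consists of a single certificate for $x$. In addition, for each $\gamma\in\Gamma$ and $1\le j\le m$, there is a rule $(\gamma,j)$. It has row variables $t_w$ for $w\in W$, and contains:

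- $t_\epsilon.\mathsf{slot}_j=n$;
- $t_w.\mathsf{dat}=x$ and a certificate for $t_w.\mathsf{mode}$, for each $w\in W$;
- $t_w.\mathsf{next}_s=t_{ws}.\mathsf{id}$, whenever $ws\in W$;
- $t_w.\mathsf{id}=t_{w'}.\mathsf{id}$, for each literal $v\cdot w=v\cdot w'$ of $\gamma$;
- $t_w.\mathsf{bit}_i=x$, for each literal $\beta_i(v\cdot w)=1$ of $\gamma$;
- a certificate for $t_w.\mathsf{bit}_i$, for each literal $\beta_i(v\cdot w)=0$ of $\gamma$.

All the equations respect sorts. The run of Remark 1 shows that $\rho(P_\Pi)\ge1$.

### D.3 Upper Bounds

Fix a table $D$ and a value $X$. Split $D_X$ into

$$F=\{t\in D_X\mid t.\mathsf{mode}=X\}\qquad\text{and}\qquad V=D_X\setminus F.$$

Make $V$ a graph. The point $t\cdot s$ is the row of $V$ whose identifier is $t.\mathsf{next}_s$, if there is one; it is unique because $D$ is a table. The bit $\beta_i(t)$ is 1 exactly when $t.\mathsf{bit}_i=X$. Let $V^*$ be the set of very good points.

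Take $N\in\mathrm{acc}(D,X)$ and a match that accepts it. There are two cases.

- Some certificate is assigned a row with $\mathsf{dat}=X$. This row lies in $F$, and $N$ is its $\mathsf{slot}_1$. This case includes the basic rule.
- No certificate is assigned such a row. Then the rule is some $(\gamma,j)$, and every cell with a certificate has a value other than $X$. So all the rows $t_w$ lie in $V$, and $t_w=t_\epsilon\cdot w$ by induction on $w$. All the literals of $\gamma$ hold at $t_\epsilon$. Hence $t_\epsilon\in V^*$, and $N$ is one of its $m$ slots.

Therefore

$$|\mathrm{acc}(D,X)|\le|F|+m|V^*|.$$

By Lemma 1, this always gives $\rho(P_\Pi)\le m$. If $\mathcal M$ does not halt, Lemma 6 bounds the right-hand side by $|F|+|V|=|D_X|$, so $\rho(P_\Pi)=1$.

### D.4 Lower Bound

Suppose that $\mathcal M$ halts, and take a graph $V$ from Lemma 7. Choose pairwise distinct values $X$, $Y$ and $N_{v,j}$, for $v\in V$ and $1\le j\le m$, all outside $V$.

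For each $v\in V$, take a row with $\mathsf{id}=v$, $\mathsf{dat}=X$, $\mathsf{mode}=Y$, $\mathsf{next}_s=v\cdot s$ and $\mathsf{slot}_j=N_{v,j}$. Its column $\mathsf{bit}_i$ holds $X$ if $\beta_i(v)=1$, and $Y$ otherwise. For each pair $(v,j)$, add a row $u_{v,j}$ with a new identifier, $\mathsf{mode}=X$, $\mathsf{slot}_1=N_{v,j}$, and $Y$ in every other column, including $\mathsf{dat}$. The resulting table has $|D_X|=|V|$.

Let $v$ be very good, and let $\gamma\in\Gamma$ hold at $v$. In the rule $(\gamma,j)$, assign the row of $v\cdot w$ to $t_w$. Every cell that needs a certificate then has value $Y$, so $u_{v,j}$ serves for all the certificates. Thus $N_{v,j}$ is accepted for each $j$.

Each very good point therefore contributes $m$ accepted values. Lemmas 1 and 7 give $\rho(P_\Pi)\ge m$, and so $\rho(P_\Pi)=m$. ∎
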